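# Optimal Predictable Stopping with Accurate Forecasts

Claude

*Autonomous unpublished manuscript*

**Abstract.** A predictable stopping time is foretold, but its date need not be known with any precision. We study optimal stopping of a real Brownian motion, in a general filtration, when the remaining time has to be forecast. Let $J(\tau)$ be the mean square relative error of the best forecast, integrated over logarithmic lead time. Among the integrable stopping times embedding a centered law of finite positive variance, the minimum of $J$ is twice the relative entropy of that law with respect to the Gaussian of the same variance. When this minimum is finite, Eldan's embedding is the only minimizer. In general, the least rate at which the error diverges is one minus the lower information dimension of the law.

For bounded Borel rewards of the current position and a prescribed mean date, the problem penalized by $J$ has an explicit value and a unique optimal predictable time. On a finite horizon, imposing a monotone modulus of relative accuracy reduces the value of every such reward to its discrete-time value if and only if the modulus satisfies a square Dini condition.

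## 1. Introduction

Optimal stopping over predictable times goes back to El Karoui [8], whose theory is surveyed by Bank and Besslich [3]. Kobylanski and Quenez [14] treated rewards given by families of random variables. Bouhadou and Ouknine [4] carried this approach over to the predictable framework, where they study the value family

$$V_p(S)=\operatorname*{ess\,sup}_{\tau\ge S,\ \tau\text{ predictable}}E[\phi(\tau)\mid\mathcal F_{S^-}]$$

and its strict version $V_p^+$, in which $\tau>S$. They stress that existence of an optimal time is difficult in this setting. It may fail even for continuous rewards [19], and the usual remedy is to pass to divided stopping times.

The constraint in these works is qualitative: a sequence foretelling $\tau$ does not say how much time is left. We ask what remains of the predictable value when the stopper must also forecast the date, and which stopping rules can be forecast best. We answer both questions for rewards $\phi(\tau)=g(B_\tau)$, where $B$ is a real Brownian motion and $g$ is bounded and Borel.

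The central quantity is

$$J(\tau)=E\int_0^\infty\Big(\frac{\delta}{R_{\tau-\delta}}-1\Big)^2\,\frac{d\delta}{\delta},\qquad R_t=E[\tau\mid\mathcal F_t]-t, \tag{1}$$

with no information available at negative times. It compares each lead time $\delta$ with the forecast that was in force at that moment. It can be finite only if $\tau$ is predictable. For every centered law $\mu$ of variance $v\in(0,\infty)$, we prove that

$$\min\{J(\tau):\ E\tau<\infty,\ B_\tau\sim\mu\}=2H\big(\mu\mid N(0,v)\big). \tag{2}$$

When this number is finite, the only minimizer is the embedding constructed by Eldan [9] through stochastic localization. By comparison, Root's embedding minimizes the variance of $\tau$ [18], which is the error of the single forecast made at time $0$.

The closest earlier results come from Föllmer's representation of entropy [11, 15]. Eldan, Mikulincer and Zhai [10, Section 2.2] bound the relative entropy of $\int_0^1\sigma_t\,dB_t$ in terms of $E\int_0^1(\sigma_t-1)^2\frac{dt}{1-t}$. Backhoff, Beiglböck, Bifronte and Ley [1] identify the minimizer of this energy as the Föllmer martingale, which, started from a point, is a time change of Eldan's construction. Their cost depends on a parametrization of the martingale by a fixed interval, through the derivative of its clock. The cost (1) depends only on the stopping time and the filtration, and our forecasts need no regularity.

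We use the drift of [10] in a random clock built from the forecast. The link between the two costs is an exact pathwise identity, Lemma 2.1. It also gives a criterion for $B_\tau$ to have a density that requires no integrability of the error. For density criteria based on Hölder or logarithmic regularity of a volatility, see [2] and the references there.

Section 2 introduces forecasts. In Section 3 the horizon is finite, and the relative error at small lead times $\delta$ must be at most $\varepsilon(\delta)$, for a nondecreasing function $\varepsilon$. We show that the value equals the discrete-time value for all $g$ exactly when $\int_0^1\varepsilon(\delta)^2\,d\delta/\delta<\infty$. Section 4 proves (2) and solves the problem penalized by $J$ with prescribed $E\tau$. It ends with a version of (2) that remains informative for singular laws.

**Notation and terminology.** The filtration $\mathbb F=(\mathcal F_t)_{t\ge0}$ satisfies the usual conditions, $\mathcal F_0$ is trivial, and $B$ is a real $\mathbb F$-Brownian motion started at $0$. The filtration may be larger than that of $B$ and need not be quasi-left continuous.

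We write $\mathcal T$ for the set of stopping times with $\tau>0$ a.s. and $E\tau<\infty$. By Wald's identities, $B_\tau$ is then centered with variance $E\tau$.

The centered Gaussian law of variance $s$ is $\gamma_s$, and $P_s$ is the heat semigroup. Relative entropy is denoted by $H(\cdot\mid\cdot)$, and $D(\mu)=H(\mu\mid\gamma_v)$ if $\mu$ is centered with variance $v$. Finally, $\psi(x)=x-1-\log x\ge0$.

## 2. Formulation

**Definition 2.1.** A *forecast* is a progressively measurable process $r$ with values in $(0,\infty)$. Its *error* for $\tau\in\mathcal T$ is the random variable

$$\Gamma(\tau,r)=\int_0^\tau\Big(\frac{L_t}{r_t}-1\Big)^2\frac{dt}{L_t},\qquad L_t=\tau-t.$$

Let $v=E\tau$. In (1) we take the càdlàg version of $R$ for $t\ge0$, and $R_t=v-t$ for $t<0$. For each $t$, we have $R_t>0$ a.s. on $\{t<\tau\}$. Replacing the nonpositive values of $R$ by $1$ therefore changes no integral below, and we regard $R$ as a forecast.

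We first check that $R$ is the best forecast, and compute the effect of a fixed notice $s$.

**Proposition 2.1.** *Let $\tau\in\mathcal T$ and $v=E\tau$. For every forecast $r$,*

$$J(\tau)=E\psi(\tau/v)+E\Gamma(\tau,R)\le E\psi(\tau/v)+E\Gamma(\tau,r). \tag{3}$$

*For $s>0$,*

$$J(\tau+s)=\log\Big(1+\frac vs\Big)-E\int_0^\tau\frac{dt}{R_t+s}, \tag{4}$$

*and $J(\tau+s)\uparrow J(\tau)$ as $s\downarrow0$.*

*Proof.* The lead times $\delta>\tau$ contribute to (1) the amount

$$\int_0^\infty\frac{(\tau-v)^2}{(v+x)^2(\tau+x)}\,dx=\psi(\tau/v).$$

This gives the equality in (3). On $\{t<\tau\}$, the difference between the integrands of $\Gamma(\tau,r)$ and $\Gamma(\tau,R)$ has conditional mean $(R_t/r_t-1)^2/R_t\ge0$ given $\mathcal F_t$. This gives the inequality.

The best forecast for $\tau+s$ equals $R_t+s$ before $\tau$ and is exact afterwards. Hence

$$J(\tau+s)=E\int_{-\infty}^\tau\frac{(L_t-R_t)^2}{(R_t+s)^2(L_t+s)}\,dt,$$

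and the last assertion follows by monotone convergence. The negative times contribute $\log(v+s)-E\log(\tau+s)$. Conditioning on $\mathcal F_t$ shows that the positive times contribute

$$E\int_0^\tau\Big(\frac1{L_t+s}-\frac1{R_t+s}\Big)dt=E\log\frac{\tau+s}{s}-E\int_0^\tau\frac{dt}{R_t+s}.$$

The sum is (4). ∎

To $\tau\in\mathcal T$, with $v=E\tau$, and a forecast $r$, we attach the processes

$$b_t=\frac1v+\int_0^t\frac{ds}{r_s^2},\qquad K_t=\int_0^t\Big(\frac1{r_s}-b_s\Big)^2\frac{ds}{b_s},$$

the second being defined as long as $b_t<\infty$. For integers $n>1/v$, put

$$\sigma_n=\tau\wedge n\wedge\inf\{t:b_t\ge n\}.$$

Since $b$ is left continuous, $b_{\sigma_n}\le n$. One may think of $1/b$ as a smoothed countdown to $\tau$.

**Lemma 2.1.** *On $\{\Gamma(\tau,r)<\infty\}$, for all $t<\tau$, we have $b_t<\infty$ and*

$$K_t+\psi(L_tb_t)=\psi(\tau/v)+\int_0^t\Big(\frac{L_s}{r_s}-1\Big)^2\frac{ds}{L_s}. \tag{5}$$

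*On the same event, $b_t\to\infty$ as $t\uparrow\tau$. Consequently $\sigma_n<\tau$, $\sigma_n\uparrow\tau$, and $b_{\sigma_n}=n$ as soon as $n\ge\tau$.*

*Proof.* On $[0,t]$, the function $L$ is bounded and bounded away from $0$. Thus $\Gamma(\tau,r)<\infty$ implies $1/r\in L^2[0,t]$. Both sides of (5) are then absolutely continuous, and they agree at $0$. Almost everywhere,

$$\dot K=\frac1{br^2}-\frac2r+b,\qquad \frac d{dt}\psi(Lb)=\frac L{r^2}-b-\frac1{br^2}+\frac1L.$$

The sum is $(L/r-1)^2/L$, which proves (5).

It follows that $\psi(L_tb_t)$ is bounded on $[0,\tau)$, so $L_tb_t$ is bounded away from $0$. Hence $b_t\to\infty$. ∎

**Corollary 2.1.** *If $\tau\in\mathcal T$ and $J(\tau)<\infty$, then $\tau$ is predictable.*

*Proof.* By (3), Lemma 2.1 applies almost surely with $r=R$. The sequence $(\sigma_n)$ foretells $\tau$. ∎

## 3. Accuracy and predictable value function

We keep $\tau$, $r$, $b$ and $K$ as above. On each interval $[0,\sigma_n]$, define

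$$a_t=\int_0^t\Big(\frac1{r_s}-b_s\Big)dB_s,\qquad \xi_t=B_t+\frac{a_t}{b_t},\qquad\theta_t=\frac1{r_tb_t}.$$

For a bounded continuous function $f$, let $U(x,s)=\log P_se^f(x)$. This function is bounded and continuous on $\mathbb R\times[0,\infty)$, and $U(\cdot,0)=f$. The next lemma is the estimate of [10], written in the clock $1/b$ and with its remainder retained.

**Lemma 3.1.** *For every stopping time $\sigma\le\sigma_n$,*

$$E\big[b_\sigma(\xi_\sigma-B_\sigma)^2\big]\le EK_\sigma, \tag{6}$$

$$EU(\xi_\sigma,1/b_\sigma)+\frac12E\int_0^\sigma\theta_t^2\big(a_t+U_x(\xi_t,1/b_t)\big)^2dt\le\log\int e^fd\gamma_v+\frac12EK_\sigma. \tag{7}$$

*Proof.* We have $d(1/b)=-\theta^2dt$ and $d\xi=\theta\,dB-a\theta^2dt$. Since $U_s=\frac12(U_{xx}+U_x^2)$, Itô's formula gives

$$d(a^2/b)=2(a/b)\,da+dK-a^2\theta^2dt,$$

$$dU(\xi,1/b)=U_x\theta\,dB+\tfrac12\theta^2\big(a^2-(a+U_x)^2\big)dt.$$

Up to $\sigma_n$, we have $\langle a\rangle\le2n+2n^3$ and $\int\theta^2dt\le v$. Moreover $1/b\in[1/n,v]$, so $U_x$ is bounded. The two stochastic integrals therefore have mean zero. The first equation yields

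$$E[a_\sigma^2/b_\sigma]+E\int_0^\sigma a^2\theta^2dt=EK_\sigma,$$

which contains (6). Inserting $E\int_0^\sigma a^2\theta^2dt\le EK_\sigma$ into the second gives (7). ∎

**Proposition 3.1.** *For every $\tau\in\mathcal T$, every forecast $r$ and every Borel set $N$ of Lebesgue measure zero,*

$$P\big(B_\tau\in N,\ \Gamma(\tau,r)<\infty\big)=0.$$

*Proof.* Fix $k>0$ and let $G=\{\psi(\tau/v)+\Gamma(\tau,r)<k\}$. Apply Lemma 3.1 to

$$\sigma=\sigma_n\wedge\inf\{t:K_{t\wedge\sigma_n}\ge k\}.$$

Then $K_\sigma\le k$, and $\sigma=\sigma_n$ on $G$ by (5). By (6) and Lemma 2.1, $\xi_{\sigma_n}\to B_\tau$ in probability on $G$. If $f\ge0$, then $U\ge0$, and letting $n\to\infty$ in (7) gives

$$E[f(B_\tau)\mathbf 1_G]\le\log\int e^fd\gamma_v+k/2.$$

Given $c>0$, choose an open set $O\supset N$ with $\gamma_v(O)\le e^{-c}$, and let $f$ increase to $c\mathbf 1_O$. We obtain

$$c\,P(G\cap\{B_\tau\in N\})\le\log2+k/2.$$

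Let $c\to\infty$, and then $k\to\infty$. ∎

For the rest of this section, fix a horizon $T\in(0,\infty)$ and a nondecreasing function $\varepsilon:(0,\infty)\to[0,\infty)$.

**Definition 3.1.** A predictable time $\tau$ with values in $(0,T]$ is *$\varepsilon$-accurate* if there is a forecast $r$ such that, almost surely,

$$\Big|\frac{\tau-t}{r_t}-1\Big|\le\varepsilon(\tau-t) \tag{8}$$

for all $t$ in a left neighbourhood of $\tau$. The neighbourhood may be random.

For a bounded Borel function $g\ge0$, let $V^\varepsilon(g)$ be the supremum of $Eg(B_\tau)$ over $\varepsilon$-accurate times. The *discrete-time value* $V^d(g)$ is the supremum over stopping times taking finitely many values in $(0,T]$.

For the reward $\phi(\tau)=g(B_\tau)$, the strict predictable value $V_p^+(0)$ of [4] can exceed $V^d(g)$. If $g=\mathbf 1_{\{1\}}$, for instance, it equals $P(\max_{[0,T]}B\ge1)$, while $V^d(g)=0$. We shall determine how much accuracy removes every such advantage.

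The following construction is modelled on Riesz products, and we use the classical test for their singularity [16]. Related phenomena are known for quasiconformal boundary maps [5] and for parabolic measures [7].

**Proposition 3.2.** *If $\int_0^1\varepsilon(\delta)^2\,d\delta/\delta=\infty$, there is an $\varepsilon$-accurate time $\tau$ such that the law of $B_\tau$ is singular. The bound (8) can be made to hold on all of $[0,\tau)$.*

*Proof.* For $i\in\mathbb Z$, put $h_i=\frac12q^{2i}\exp(-q^{2i}/4)$, where the integer $q\ge2$ is so large that $\sum_{i\ne0}h_i\le1/100$. Set

$$\delta_k=q^{-2k},\qquad s_k=\sum_{i\ge k}\delta_i,\qquad\varepsilon_k=\min\{\tfrac12,\varepsilon(s_k/2)\}.$$

The sequence $(\varepsilon_k)$ is nonincreasing, and $\sum\varepsilon_k^2=\infty$ by the monotonicity of $\varepsilon$. Choose $l\ge0$ with $\frac32s_l\le T$. Starting from $\tau_l=0$, define

$$c_k=\cos(q^kB_{\tau_k}),\qquad\tau_{k+1}=\tau_k+\delta_k(1+\varepsilon_kc_k),\qquad\tau=\lim_k\tau_k.$$

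Then $\tau\le T$, and $(\tau_k)$ foretells $\tau$.

On $[\tau_k,\tau_{k+1})$ let $r_t=\tau_{k+1}-t+s_{k+1}$, and let $r=1$ from $\tau$ on. This is a forecast, because $\tau_{k+1}$ is $\mathcal F_{\tau_k}$-measurable. On $[\tau_k,\tau_{k+1})$,

$$|\tau-t-r_t|\le\varepsilon_{k+1}s_{k+1}\le\varepsilon_{k+1}r_t,\qquad\tau-t\ge s_{k+1}/2.$$

Hence (8) holds.

To prove singularity, put

$$f_n(x)=\sum_{k=l}^n\varepsilon_k\cos(q^kx),\qquad\Sigma_n=\sum_{k=l}^n\varepsilon_k^2,\qquad Q_j=P_{s_j}f_n(B_{\tau_j}).$$

The constant $Q_l$ is bounded uniformly in $n$, and $Q_j\to f_n(B_\tau)$ as $j\to\infty$. We estimate the two parts of the Doob decomposition of $Q$.

*The drift.* We have $E[Q_{j+1}-Q_j\mid\mathcal F_{\tau_j}]=\sum_{k=l}^n\varepsilon_kd_{jk}$, where

$$d_{jk}=\cos(q^kB_{\tau_j})\Big(e^{-q^{2k}(s_j+\delta_j\varepsilon_jc_j)/2}-e^{-q^{2k}s_j/2}\Big).$$

Both $s_j$ and $s_j+\delta_j\varepsilon_jc_j$ lie in $[\delta_j/2,2\delta_j]$. The mean value theorem therefore gives

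$$|d_{jk}|\le\varepsilon_jh_{k-j},\qquad d_{kk}\le-\frac{\varepsilon_kc_k^2}{2e}.$$

Using $\varepsilon_j\varepsilon_k\le\varepsilon_{j\wedge k}^2$, we see that the total drift is at most

$$\frac{\Sigma_n}{100}-\frac1{2e}\sum_{k=l}^n\varepsilon_k^2c_k^2.$$

Now $c_l=1$, and for $k>l$,

$$E[c_k^2\mid\mathcal F_{\tau_{k-1}}]\ge\tfrac12(1-e^{-q^2})\ge\tfrac13.$$

The sum of the martingale differences $\varepsilon_k^2(c_k^2-E[c_k^2\mid\mathcal F_{\tau_{k-1}}])$, for $l<k\le n$, has variance at most $\Sigma_n$. Thus $\sum_{k=l}^n\varepsilon_k^2c_k^2\ge\Sigma_n/4$ with probability tending to $1$.

*The martingale part.* Put $\ell_i=q^i\exp(-q^{2i-2}/2)$, a summable sequence on $\mathbb Z$. Then

$$\operatorname{Var}(Q_{j+1}\mid\mathcal F_{\tau_j})\le\tfrac32\delta_j\|(P_{s_{j+1}}f_n)'\|_\infty^2\le\tfrac32\Big(\sum_{k=l}^n\varepsilon_k\ell_{k-j}\Big)^2.$$

By Young's convolution inequality, the total variance is at most $\frac32\|\ell\|_1^2\Sigma_n$.

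Since $\frac1{8e}-\frac1{100}>\frac1{50}$, we conclude that $P(f_n(B_\tau)/\Sigma_n\le-1/50)\to1$. On the other hand, $f_n$ is $2\pi$-periodic and

$$\int_0^{2\pi}(f_n/\Sigma_n)^2dx=\pi/\Sigma_n\to0.$$

Along a subsequence, $f_n/\Sigma_n\to0$ Lebesgue-almost everywhere, while almost surely $f_n(B_\tau)/\Sigma_n\le-1/50$ eventually. The law of $B_\tau$ is therefore singular. ∎

**Theorem 3.1.** *We always have $V^d(g)\le V^\varepsilon(g)$. Equality holds for every bounded Borel $g\ge0$ if and only if*

$$\int_0^1\varepsilon(\delta)^2\,\frac{d\delta}\delta<\infty. \tag{9}$$

*If (9) fails, there is a Borel set $N$ with $V^d(\mathbf 1_N)=0$ and $V^\varepsilon(\mathbf 1_N)=1$.*

*Proof.* Consider any stopping time $\tau$ with values in $(0,T]$ for which $B_\tau$ has a density. For $0<s<T$, put $\tau^s=(\tau\wedge(T-s))+s$. Since $P_sg\to g$ almost everywhere as $s\downarrow0$,

$$Eg(B_{\tau^s})=E[P_sg(B_\tau);\,\tau\le T-s]+E[g(B_T);\,\tau>T-s]\longrightarrow Eg(B_\tau).$$

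The date $\tau^s$ is known exactly $s$ units of time in advance, so it is $\varepsilon$-accurate. We also have $Eg(B_{\tau^s})\le V^d(g)$. To see this, round $\tau\wedge(T-s)$ upwards on finer and finer grids of $[0,T-s]$, add $s$, and use the continuity of $P_sg$. Hence

$$Eg(B_\tau)\le\min\{V^d(g),V^\varepsilon(g)\}. \tag{10}$$

This applies to times with finitely many values, and gives $V^d\le V^\varepsilon$.

Assume (9), and let $\tau$ be $\varepsilon$-accurate with forecast $r$. For rational $p>0$, let $r^p$ equal $1$ before $p$ and $r$ from $p$ on. By (8) and (9), almost surely $\Gamma(\tau,r^p)<\infty$ for some $p$. Proposition 3.1 shows that $B_\tau$ has a density, and (10) gives $V^\varepsilon\le V^d$.

If (9) fails, take for $N$ a null set carrying the law obtained in Proposition 3.2. ∎

**Remark 3.1.** A relative error tending to zero is not enough. If $\varepsilon(\delta)=|\log\delta|^{-p}$ near $0$, with $p>0$, then $V^\varepsilon=V^d$ exactly when $p>1/2$.

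## 4. Optimality criterion and penalized value function

Let $\mu$ be a centered law of variance $v\in(0,\infty)$, and put $\mathcal T(\mu)=\{\tau\in\mathcal T:B_\tau\sim\mu\}$. Every element of $\mathcal T(\mu)$ has mean $v$.

**Proposition 4.1.** *For every $\tau\in\mathcal T(\mu)$, we have $J(\tau)\ge2D(\mu)$.*

*Proof.* Assume $J(\tau)<\infty$ and take $r=R$. By (3) and (5), $EK_{\sigma_n}\le J(\tau)$. By (6), $\xi_{\sigma_n}\to B_\tau$ in probability. Passing to the limit in (7), we get

$$\int f\,d\mu-\log\int e^fd\gamma_v+\frac12E\int_0^\tau\theta_t^2\big(a_t+U_x(\xi_t,1/b_t)\big)^2dt\le\frac12J(\tau). \tag{11}$$

By the Donsker–Varadhan formula, the supremum of $\int f\,d\mu-\log\int e^fd\gamma_v$ over bounded continuous $f$ is $D(\mu)$. ∎

We now describe the candidate minimizer. For $y\in\mathbb R$ and $u>0$, let $\mu_{y,u}$ be the probability measure proportional to $e^{yz-uz^2/2}\mu(dz)$, and let $M(y,u)$ be its mean. Its variance is $\partial_yM(y,u)>0$.

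The map $M(\cdot,u)$ is a diffeomorphism from $\mathbb R$ onto the interior $\Delta$ of the convex hull of the support of $\mu$. Thus the relation

$$w(M(y,u),u)=\partial_yM(y,u)$$

defines a smooth positive function $w$ on $\Delta\times(0,\infty)$. Along a Brownian path, consider the ordinary differential equation

$$\dot u_t=w(B_t,u_t)^{-2}. \tag{12}$$

For $\eta>0$, let $\zeta^\eta$ be the lifetime of the maximal solution with $u_0=\eta$, the pair $(B_t,u_t)$ being required to stay in $\Delta\times(0,\infty)$. By continuous dependence on the path, $\zeta^\eta$ is a stopping time of the filtration of $B$. Solutions of (12) cannot cross, so we may define

$$\tau_\mu=\lim_{\eta\downarrow0}\uparrow\zeta^\eta.$$

Like every stopping time of the Brownian filtration, $\tau_\mu$ is predictable.

**Lemma 4.1.** *Suppose that, along a given path, $u$ solves (12) on $(0,\zeta)$, with $u_{0+}=0$ and $u_{\zeta-}=\infty$. Then $\tau_\mu\le\zeta$ on this path.*

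*Proof.* The solution started at $\eta$ lies above $u$ near $0$, hence as long as both exist. It cannot survive beyond $\zeta$. ∎

To evaluate $\tau_\mu$, we use the filtering description of stochastic localization (see [6]) and the following result of Guo, Shamai and Verdú [13]. Here $I$ denotes mutual information, $X$ has law $\mu$, and $Z$ is an independent standard Gaussian variable.

**Theorem 4.1 ([13]).** *Let $m(u)=E\operatorname{Var}(X\mid\sqrt u\,X+Z)$. Then $2I(X;\sqrt u\,X+Z)=\int_0^um(x)\,dx$ for all $u>0$.*

The best linear estimator gives $m(u)\le m_0(u):=v/(1+vu)$. Writing relative entropy and mutual information as differences of differential entropies, we obtain

$$2D(\mu*\gamma_s)=\log\Big(1+\frac vs\Big)-2I(X;X+\sqrt s\,Z)=\int_0^{1/s}(m_0-m)\,du. \tag{13}$$

**Proposition 4.2.** *We have $\tau_\mu\in\mathcal T(\mu)$ and $J(\tau_\mu)\le2D(\mu)$. Moreover, for all $s>0$,*

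$$J(\tau_\mu+s)\le2D(\mu*\gamma_s)+\log2. \tag{14}$$

*Proof. Step 1: an auxiliary model.* On another space, let $Y_u=uX+W_u$, where $W$ is a Brownian motion independent of $X$. Let $(\mathcal G_u)$ be the usual augmentation of the filtration of $Y$. On bounded intervals the law of $Y$ is equivalent to Wiener measure, so $\mathcal G_0$ is trivial.

By Bayes' formula, the law of $X$ given $\mathcal G_u$ is $\mu_{Y_u,u}$. Denote its mean by $\hat X_u$ and its variance by $A_u=w(\hat X_u,u)$. The continuous martingale $\hat X_u=M(Y_u,u)$ starts at $0$ and has bracket

$$\Theta_u=\int_0^uA_x^2\,dx.$$

It converges to $X$ a.s. and in $L^2$, because $X=\lim Y_u/u$. With $\zeta=\Theta_\infty$, we therefore have

$$E\zeta=v,\qquad E[\zeta\mid\mathcal G_u]=\Theta_u+A_u,\qquad EA_u=m(u).$$

By the Dambis–Dubins–Schwarz theorem [17, Theorem V.1.7], $\hat X_u=B'_{\Theta_u}$. Here $B'$ is a Brownian motion in the time-changed filtration, enlarged by an independent Brownian motion. In particular $B'_\zeta=X$. The inverse $(u_t)$ of $\Theta$ solves (12) along $B'$ on $(0,\zeta)$, starts at $0$, and explodes at $\zeta$. By optional sampling, the expected remaining time at $t<\zeta$ is $A_{u_t}$.

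*Step 2: identification of $\zeta$.* Let $\mu^\eta$ be the centered member of the family $(\mu_{y,\eta})_y$. Its function $w$ is $w(x,u+\eta)$. Step 1 applied to $\mu^\eta$, together with uniqueness for (12), shows that $E\zeta^\eta=w(0,\eta)$. Since both laws are centered,

$$H(\mu^\eta\mid\mu)+H(\mu\mid\mu^\eta)=\frac\eta2\big(v-w(0,\eta)\big)\le\frac{\eta v}2.$$

Thus $w(0,\eta)\le v$, and $\mu^\eta\to\mu$ in total variation by Pinsker's inequality. By lower semicontinuity of the second moment, $w(0,\eta)\to v$. Hence $E\tau_\mu=v$.

In the auxiliary model, Lemma 4.1 gives $\tau_\mu(B')\le\zeta$. The means agree, so $\tau_\mu(B')=\zeta$ a.s. This proves $\tau_\mu\in\mathcal T(\mu)$.

*Step 3: the error.* The conditional expectations of a functional of a Brownian motion are the same in every filtration for which it is a Brownian motion. We may therefore evaluate (4) in the auxiliary model. Put $\chi(x)=x^2/(x+s)$, which is convex, increasing and $1$-Lipschitz on $[0,\infty)$. The substitution $t=\Theta_u$ gives

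$$J(\tau_\mu+s)=\log\Big(1+\frac vs\Big)-\int_0^\infty E\chi(A_u)\,du.$$

Since $m_0'=-m_0^2$, we have $\int_u^\infty\chi(m_0)=\log(1+m_0(u)/s)$. Jensen's inequality now yields

$$J(\tau_\mu+s)\le\int_0^\infty\big(\chi(m_0)-\chi(m)\big)\,du. \tag{15}$$

Bound the integrand by $m_0-m$ on $[0,1/s]$ and by $\chi(m_0)$ beyond. As $m_0(1/s)\le s$, formula (13) gives (14).

We may also bound the integrand in (15) by $m_0-m$ everywhere. Convolution does not increase relative entropy, so (13) implies $\int_0^\infty(m_0-m)\le2D(\mu)$. Letting $s\downarrow0$ and using Proposition 2.1, we get $J(\tau_\mu)\le2D(\mu)$. ∎

**Remark 4.1.** The time $\tau_\mu$ is Eldan's embedding. Indeed, the latter has mean $v$ and is the lifetime of a maximal solution of (12) issued from $0$; see [9, equation (2), Lemma 2.4 and Theorem 1.1]. By comparison of solutions it dominates every $\zeta^\eta$, so it equals $\tau_\mu$.

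**Theorem 4.2 (Optimality criterion).** *For every centered law $\mu$ of finite positive variance,*

$$\min_{\tau\in\mathcal T(\mu)}J(\tau)=J(\tau_\mu)=2D(\mu).$$

*If $D(\mu)<\infty$, then $\tau\in\mathcal T(\mu)$ is a minimizer if and only if $\tau=\tau_\mu$ a.s.*

*Proof.* By Propositions 4.1 and 4.2, only uniqueness remains. Suppose $J(\tau)=2D(\mu)<\infty$, take $r=R$, and write $\rho=d\mu/d\gamma_v$.

Choose bounded continuous functions $f_j$ with $\int e^{f_j}d\gamma_v=1$ and $\int f_j\,d\mu\to D(\mu)$. Then

$$H(\mu\mid e^{f_j}\gamma_v)=D(\mu)-\int f_j\,d\mu\to0,$$

so $e^{f_j}\to\rho$ in $L^1(\gamma_v)$. For fixed $x$ and $0<s<v$, the heat kernel of $P_s$ at $x$ and its $x$-derivative are bounded by a constant times the density of $\gamma_v$. Hence

$$\partial_x\log P_se^{f_j}(x)\to\partial_x\log P_s\rho(x).$$

Apply (11) to $f_j$ and use Fatou's lemma. We obtain

$$a_t=-(\partial_x\log P_{1/b_t}\rho)(\xi_t)$$

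almost everywhere. By continuity, this holds almost surely for all $t\in(0,\tau)$.

Consequently $B_t=\xi_t-a_t/b_t$ is the mean of the probability measure proportional to $e^{-b_t(z-\xi_t)^2/2}\rho(z)\,dz$. This measure is $\mu_{y_t,u_t}$, where

$$y_t=b_t\xi_t=b_tB_t+a_t,\qquad u_t=b_t-1/v.$$

Thus $B_t=M(y_t,u_t)$ on $(0,\tau)$, and $dy_t=B_t\,db_t+dB_t/R_t$. Comparing martingale parts gives

$$R_t=\partial_yM(y_t,u_t)=w(B_t,u_t)\quad\text{for almost every }t<\tau.$$

Since $\dot u=R^{-2}$, the process $u$ solves (12). It starts at $0$ and explodes at $\tau$ by Lemma 2.1. Lemma 4.1 gives $\tau_\mu\le\tau$, and both times have mean $v$. ∎

The criterion produces an optimal predictable time with no continuity assumption on the reward.

**Theorem 4.3.** *Let $g$ be bounded and Borel, and let $\lambda,v>0$. The function*

$$\Phi(\alpha,\beta)=\log\int_{\mathbb R}e^{g(z)/\lambda+\alpha z-\beta z^2/2}\,dz+\frac{\beta v}2$$

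*has a unique minimizer $(\alpha_*,\beta_*)$ on $\mathbb R\times(0,\infty)$, and*

$$\sup_{\tau\text{ predictable},\ E\tau=v}\Big\{Eg(B_\tau)-\frac\lambda2J(\tau)\Big\}=\lambda\Phi(\alpha_*,\beta_*)-\frac\lambda2\log(2\pi ev). \tag{16}$$

*The unique optimal time is $\tau_{\mu_*}$, where $\mu_*$ has density proportional to $e^{g(z)/\lambda+\alpha_*z-\beta_*z^2/2}$. With $C=\exp((\sup g-\inf g)/\lambda)$, we have $\tau_{\mu_*}\le C^3v$. The same conclusions therefore hold on every finite horizon $T\ge C^3v$.*

*Proof.* The function $\Phi$ is smooth and strictly convex. It differs by a bounded amount from

$$\tfrac12\log(2\pi/\beta)+\frac{\alpha^2}{2\beta}+\frac{\beta v}2,$$

whose sublevel sets are compact in $\mathbb R\times(0,\infty)$. Hence it has a unique minimizer. The first order conditions say that $\mu_*$ is centered with variance $v$. Clearly $D(\mu_*)<\infty$.

Let $V_*$ be the right side of (16). For every centered $\mu$ with variance $v$ and $D(\mu)<\infty$, expanding the logarithm of the density of $\mu_*$ gives

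$$\int g\,d\mu-\lambda D(\mu)=V_*-\lambda H(\mu\mid\mu_*).$$

If $E\tau=v$, $J(\tau)<\infty$ and $B_\tau\sim\mu$, it follows that

$$Eg(B_\tau)-\frac\lambda2J(\tau)=V_*-\lambda H(\mu\mid\mu_*)-\frac\lambda2\big(J(\tau)-2D(\mu)\big).$$

By Theorem 4.2, this is at most $V_*$, with equality exactly when $\tau=\tau_{\mu_*}$.

For boundedness we argue as in [9, Section 4]. For $u\ge0$, the law $(\mu_*)_{y,u}$ has a density between $1/C$ and $C$ with respect to a Gaussian law of variance $1/(\beta_*+u)$. A variance is a minimum of mean square deviations, so

$$w(x,u)\le\frac C{\beta_*+u},\qquad v\ge\frac1{C\beta_*}.$$

Along a solution of (12), the positive quantity $1/(\beta_*+u_t)$ thus decreases at rate at least $C^{-2}$. Hence $\zeta^\eta\le C^2/\beta_*\le C^3v$ for every $\eta$. ∎

When $D(\mu)=\infty$, every embedding has infinite error, and we compare rates of divergence instead. Define

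$$\kappa(\tau)=\limsup_{s\downarrow0}\frac{J(\tau+s)}{\log(1/s)},\qquad\underline d(\mu)=\liminf_{h\downarrow0}\frac{\operatorname{Ent}(\lfloor X/h\rfloor)}{\log(1/h)},$$

where $\operatorname{Ent}$ is Shannon entropy. Thus $\kappa(\tau)$ is the mean square relative error per unit of logarithmic lead time, and $\underline d(\mu)$ is Rényi's lower information dimension.

**Theorem 4.4.** *For every centered law $\mu$ of finite positive variance and every $s>0$,*

$$2D(\mu*\gamma_s)\le\inf_{\tau\in\mathcal T(\mu)}J(\tau+s)\le J(\tau_\mu+s)\le2D(\mu*\gamma_s)+\log2.$$

*Consequently,*

$$\min_{\tau\in\mathcal T(\mu)}\kappa(\tau)=\kappa(\tau_\mu)=1-\underline d(\mu).$$

*Proof.* If $\tau\in\mathcal T(\mu)$, then $\tau+s\in\mathcal T(\mu*\gamma_s)$. The inequalities follow from Proposition 4.1 and (14). By (13), it remains to check that

$$I(X;X+\sqrt s\,Z)=\operatorname{Ent}(\lfloor X/\sqrt s\rfloor)+O(1).$$

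This link between Gaussian smoothing and dimension is known (see [12]), and we recall the argument. Put $X'=X/\sqrt s$, $N=\lfloor X'\rfloor$ and $Y=X'+Z$. The chain rule gives

$$I(X';Y)=\operatorname{Ent}(N)-\operatorname{Ent}(N\mid Y)+I(X';Y\mid N).$$

Given $N$, the variance of $X'$ is at most $1$, so the last term lies in $[0,\frac12\log2]$. Also $\operatorname{Ent}(N\mid Y)\le\operatorname{Ent}(N-\lfloor Y\rfloor)$. This is bounded by a universal constant, because $|N-\lfloor Y\rfloor|\le|Z|+1$. ∎

**Corollary 4.1.** *Let $\tau\in\mathcal T(\mu)$. Suppose that some forecast $r$ has root mean square relative error at most $\varepsilon_0$ at every lead time, in the sense that*

$$E\Big[\Big(\frac\delta{r_{\tau-\delta}}-1\Big)^2;\ \tau\ge\delta\Big]\le\varepsilon_0^2\,P(\tau\ge\delta)\qquad\text{for all }\delta>0.$$

*Then $\underline d(\mu)\ge1-\varepsilon_0^2$.*

*Proof.* For $\tau+s$, use the forecast $r+s$ before $\tau$ and the exact remaining time on $[\tau,\tau+s)$. Since $|\frac{\delta+s}{r+s}-1|\le|\frac\delta r-1|$, formula (3) gives

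$$J(\tau+s)\le\log(v+s)-E\log(\tau+s)+\varepsilon_0^2\,E\log(1+\tau/s).$$

The last term is at most $\varepsilon_0^2\log(1+v/s)$. Since $\tau>0$ is integrable, dominated convergence shows that the other two terms are $o(\log(1/s))$. Thus $\kappa(\tau)\le\varepsilon_0^2$, and Theorem 4.4 applies. ∎
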